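\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Sm}{\mathcal{S}_m}
\newcommand{\Pri}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\Risk}{\mathrm{R}_{\D}}
\newcommand{\Emp}{\hat{\mathrm{R}}_{\Sm}}
\newcommand{\Loo}{\hat{\mathrm{L}}}
\newcommand{\Vh}{\hat{\mathrm{V}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

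\title{Concentrated Gibbs Posteriors Certify Their Own Risk:\\ Flat Minima Without the KL Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC-Bayes bounds that link flat minima to generalisation contain a divergence from the prior, which can be as large as the sample size $m$. We remove this term for Gibbs posteriors with a bounded loss and an inverse temperature $O(m)$. If the posterior built on the \emph{observed} sample satisfies a Poincar\'e inequality on its dominant basin, then its population risk equals its leave-one-out risk, up to an error that is itself a function of the sample. The generalisation error is then bounded, from above and from below, by a measure of flatness. Nothing is assumed about the data distribution, the prior, the dimension, or the posterior on any other sample. The error is $O(\log m/\sqrt m)$ for well-conditioned posteriors. In general it is governed by a concentration scale of the posterior, and we show that no estimator can improve the dependence on this scale by more than a logarithm. At arbitrarily low temperatures, a log-Sobolev inequality for the observed posterior gives a fast rate, again with no divergence from the prior.
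\end{abstract}

\section{Introduction}

A central aim of PAC-Bayes learning is to read the population risk $\Risk$ of a trained model from its training sample $\Sm=(z_1,\dots,z_m)$, and to explain the result through the geometry of the region that training has found. \citet{haddouche2025flat} brought functional inequalities to this problem. For a posterior $\Q$ with Poincar\'e constant $c_P(\Q)$, and under further regularity conditions, they obtain bounds of the form
\begin{equation}\label{eq:source}
\Risk(\Q)\;\lesssim\;\Emp(\Q)+c_P(\Q)\,\E_{h\sim\Q}\Big[\frac1m\sum_{i=1}^m\|\nabla_h\ell(h,z_i)\|^2\Big]+\frac{\KL(\Q,\Pri)+\log(1/\delta)}{m},
\end{equation}
where $\Emp$ is the empirical risk and $\Pri$ is a data-free prior. Their reading is that, for a regular enough posterior, flatness controls generalisation.

The last term of \eqref{eq:source} stands in the way of this reading. For a bounded loss, a small $\KL(\Q,\Pri)/m$ already implies generalisation, with no need for flatness. When it is large, flatness does not help. For Gibbs posteriors, \citet{haddouche2025flat} replace the divergence by an upper bound involving gradients, which cannot be smaller than the divergence itself.

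Algorithmic stability avoids the divergence, but it needs the functional inequality on samples other than the one observed \citep{raginsky2017nonconvex}. It thereby loses the main attraction of \eqref{eq:source}, which asks for a Poincar\'e inequality only from the posterior that was actually obtained. This leads to our question.
\begin{quote}
\emph{Is a Poincar\'e inequality for the one posterior that we observe enough to tie generalisation to flatness, with no divergence from the prior?}
\end{quote}
We answer it positively for Gibbs posteriors $d\Q\propto\exp(-\beta m\Emp)\,d\Pri$ and losses in $[0,1]$. Our contributions are as follows.
\begin{itemize}
\item We attach to the observed posterior a \emph{concentration scale} $\hat s\in[0,1]$, which a Poincar\'e inequality controls. With $\Loo$ the leave-one-out risk, we prove that, with probability $1-\delta$,
\[
|\Risk(\Q)-\Loo|\le C\Big(e^{5\beta}\hat s+\frac1{\sqrt m}\Big)\log\frac{2m}{\delta}
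\]
for every prior and every data distribution (Theorem~\ref{th:main}). Both $\Loo$ and $\hat s$ are functions of the training sample.
\item We deduce a version of \eqref{eq:source} in which this error replaces the KL term and the empirical risk has coefficient one. We also obtain a converse: a concentrated Gibbs posterior generalises \emph{only if} the training losses are nearly constant over it (Corollary~\ref{cor:flat}).
\item At arbitrarily low temperatures, we obtain a fast rate from the log-Sobolev constant of the observed posterior (Theorem~\ref{th:low}).
\item We show that no estimator of the risk has accuracy better than $\hat s+m^{-1/2}$ in general, and that an exponential factor in $\beta$ is necessary (Theorem~\ref{th:lower}).
\end{itemize}

\section{Preliminaries}

\paragraph{Framework.}
Let $\Hc$ be a measurable set of predictors and $\ell:\Hc\times\mathcal Z\to[0,1]$ a measurable loss. The data $z_1,z_2,\dots$ are i.i.d.\ with unknown law $\D$. We write $\ell_i(h)=\ell(h,z_i)$, $\Risk(h)=\E_{z\sim\D}\ell(h,z)$ and $\Emp(h)=\frac1m\sum_{i\le m}\ell_i(h)$. For a distribution $\rho$, we write $\rho[f]=\int f\,d\rho$, $\Risk(\rho)=\rho[\Risk]$ and $\Emp(\rho)=\rho[\Emp]$. We let $\rho_U$ be $\rho$ conditioned on a set $U$. The letters $c,C$ denote positive absolute constants, which may change from line to line. We often use the change of measure inequality $\rho[f]\le\KL(\rho,\pi)+\log\pi[e^f]$.

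Fix a data-free prior $\Pri$ and $\beta>0$, which may depend on $m$ but not on the data. The \emph{Gibbs posterior} at inverse temperature $\gamma=\beta m$ is
\[
d\Q(h)\propto\exp\Big(-\beta\sum_{i=1}^m\ell_i(h)\Big)\,d\Pri(h).
\]
A constant $\beta$ covers every Bayesian posterior with a bounded log-likelihood, whether or not the model is well specified.

\paragraph{Leave-one-out risk.}
Deleting $z_i$ multiplies $\Q$ by the density $e_i=e^{\beta\ell_i}/\Q[e^{\beta\ell_i}]$. The leave-one-out risk can therefore be written without retraining \citep{gelfand1992model}:
\[
\Loo=\frac1m\sum_{i=1}^mL_i,\qquad L_i=\Q[e_i\ell_i].
\]
We also set $\Vh=\frac1m\sum_i\Var_{\Q}(\ell_i)$. Up to normalisation, this is the functional variance of \citet{watanabe2010asymptotic}. It is small when the individual training losses are flat over the region that $\Q$ occupies.

\paragraph{Background on functional inequalities.}
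A distribution $\rho$ on an open set $U\subseteq\R^d$ satisfies a \emph{Poincar\'e inequality} with constant $c_P(\rho)$, or a \emph{log-Sobolev inequality} with constant $c_{LS}(\rho)$, if for all bounded $\mathcal C^1$ functions $f$ on $U$ we have, respectively,
\[
\Var_\rho(f)\le c_P(\rho)\,\rho\big[\|\nabla f\|^2\big],
\qquad
\rho\Big[f^2\log\frac{f^2}{\rho[f^2]}\Big]\le c_{LS}(\rho)\,\rho\big[\|\nabla f\|^2\big].
\]
Our main theorem uses only one consequence of the first inequality, which makes sense on any $\Hc$.

\begin{definition}[Concentration scale]\label{def:scale}
Let $\Fc$ be the set of functions $F(h)=\frac1m\sum_{i=1}^m\varphi_i(\ell_i(h))$, where each $\varphi_i:[0,1]\to\R$ is $\mathcal C^1$ with $|\varphi_i'|\le1$. For a distribution $\rho$ on $\Hc$, let
\[
s(\rho)=\inf\Big\{s>0:\ \rho\big[e^{(F-\rho[F])/s}\big]\le2\ \text{ for all }F\in\Fc\Big\}.
\]
We write $\hat s=s(\Q)$.
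\end{definition}

Every $F\in\Fc$ has oscillation at most $1$, so $s(\rho)\le1$ by Hoeffding's lemma. When the training losses are $\mathcal C^1$ on an open set $U\subseteq\R^d$, let
\[
\hat\lambda(U)=\sup_{h\in U}\ \lambda_{\max}\Big(\frac1m\sum_{i=1}^m\nabla\ell_i(h)\nabla\ell_i(h)^{\top}\Big).
\]
This is the largest eigenvalue of the empirical Fisher matrix. The gradient term in \eqref{eq:source} involves the trace of the same matrix, which can be $\min(d,m)$ times larger.

\begin{proposition}\label{prop:scale}
(i) If $\rho$ lives on an open set $U\subseteq\R^d$ where the training losses are $\mathcal C^1$, then $s(\rho)\le\sqrt{c_P(\rho)\hat\lambda(U)}$.

\noindent(ii) For any $\rho$ and any measurable $U$ with $\eta=\rho(U^c)<1$, we have $s(\rho)\le2s(\rho_U)+4/\log(1/\eta)$.
\end{proposition}

Part (i) is the classical exponential integrability of Lipschitz functions \citep{aida1994moment}. Both parts are proved in Appendix~\ref{app:scale}.

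\section{A concentrated Gibbs posterior reveals its population risk}

\subsection{A two-sided, time-uniform certificate}

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that the following holds. For any data distribution $\D$, any loss with values in $[0,1]$, any data-free prior $\Pri$, any $\beta>0$ and any $\delta\in(0,1]$, with probability at least $1-\delta$, for all $m\ge1$ and all distributions $\rho$ on $\Hc$,
\[
\E_{h\sim\rho}\big|\Risk(h)-\Loo\big|\le C\Big(e^{5\beta}\hat s+\frac1{\sqrt m}\Big)\Big(\KL(\rho,\Q)+\log\frac{2m}{\delta}\Big).
\]
\end{theorem}

The divergence here is measured from the \emph{trained} posterior, and it vanishes for $\rho=\Q$. Since the absolute value is inside the expectation, the theorem also locates the risk of a single predictor drawn from $\Q$. For an approximation $\rho$ of $\Q$, the term $\KL(\rho,\Q)$ is the optimisation error in the objective $\gamma\Emp(\rho)+\KL(\rho,\Pri)$.

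The theorem does not require $\hat s$ to be small with high probability. It says that one rarely observes a concentrated posterior whose leave-one-out risk is wrong. The proof is in Section~\ref{sec:proof}. We first give the consequence for flat minima.

\begin{corollary}\label{cor:flat}
On the event of Theorem~\ref{th:main}, for all $m$, with $\varepsilon=C(e^{5\beta}\hat s+m^{-1/2})\log(2m/\delta)$,
\begin{equation}\label{eq:twosided}
(1-e^{-\beta})\,\Vh-\varepsilon\;\le\;\Risk(\Q)-\Emp(\Q)\;\le\;(e^\beta-1)\,\Vh+\varepsilon .
\end{equation}
Suppose that $\Hc\subseteq\R^d$. Let $U\subseteq\Hc$ be any open set, possibly chosen from the data, on which the training losses are $\mathcal C^1$, and with $\eta=\Q(U^c)<1$. Then
\begin{multline}\label{eq:flat}
\Risk(\Q)\le\Emp(\Q)+(e^\beta-1)\,c_P(\Q_U)\,\E_{h\sim\Q_U}\Big[\frac1m\sum_{i=1}^m\|\nabla\ell_i(h)\|^2\Big]\\
+C\bigg(e^{5\beta}\sqrt{c_P(\Q_U)\hat\lambda(U)}+\frac{e^{5\beta}}{\log(1/\eta)}+\frac1{\sqrt m}\bigg)\log\frac{2m}{\delta}.
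\end{multline}
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\paragraph{What flatness explains.}
Inequality \eqref{eq:flat} has the flatness term of \eqref{eq:source} and no divergence. Its remainder is small when the basin $U$ is well connected and carries almost all of the posterior. A posterior with many wells is allowed, provided that the others have total mass about $e^{-\sqrt m}$ or less if one wants the full rate. By \eqref{eq:twosided}, once $\varepsilon$ is small and $\beta$ is fixed, the generalisation error is small if and only if $\Vh$ is small. Theorem~\ref{th:main} remains accurate when the model overfits by a constant amount.

\paragraph{A closer look at $\hat s$.}
The scale depends only on the law of the vector $(\ell_1(h),\dots,\ell_m(h))$ under $\Q$. It is therefore invariant under reparametrisation, and Proposition~\ref{prop:scale} can be applied in coordinates chosen after seeing the data. Symmetric copies of a basin, such as those obtained by permuting neurons, do not change it. If this law on $\R^m$ has Poincar\'e constant $\kappa$, the same proposition gives $\hat s\le\sqrt{\kappa/m}$. For fixed $\beta$, the certificate is thus consistent when $\kappa=o(m/\log^2m)$, and has the parametric rate up to a logarithm when $\kappa=O(1)$.

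\begin{example}[Networks of any width]\label{ex:net}
Let $f(h,x)=n^{-1/2}\sum_{j=1}^nv_j\phi(\langle h_j,x\rangle)$ with fixed signs $v_j$ and $|\phi'|,|\phi''|\le1$. Let $\ell(h,(x,y))=\psi(f(h,x),y)\in[0,1]$, where the first two derivatives of $\psi(\cdot,y)$ are bounded by $1$. Take $\beta=1$ and $\Pri=\mathcal N(h_0,\tau^2\mathrm{Id})$. If the observed matrix $X$ of inputs satisfies $2\tau\|X\|_{op}\le1$, then $\hat s\le m^{-1/2}$ (Appendix~\ref{app:net}). One singular value computation therefore certifies $|\Risk(\Q)-\Loo|\le C\log(2m/\delta)/\sqrt m$, for any width, input dimension and data distribution. For nearly orthogonal unit inputs, $\tau$ can be a constant, so $\Vh$ need not be small.
\end{example}

\begin{example}[No data-free prior suffices]
Let $\Hc=\mathcal Z=\{1,\dots,\lceil e^{m/2}\rceil\}$, $\ell(h,z)=\one\{h\ne z\}$ and $\beta=1$. Let $\Pri$ be uniform and $\D$ a point mass at $\theta$. Then $\Q(\{\theta\}^c)\le e^{-m/2}$, so $\hat s\le8/m$, and Theorem~\ref{th:main} certifies a risk of order $\log(m/\delta)/\sqrt m$. Yet any prior $\Pri'$ gives mass at most $e^{-m/2}$ to some $\theta$. For this $\theta$, we have $\KL(\Q,\Pri')\ge m/2-O(1)$.
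\end{example}

\paragraph{Comparison with earlier bounds for Gibbs posteriors.}
Localised priors \citep{catoni2007pac} and the exact formula of \citet{aminian2021exact} for the expected generalisation error involve the unknown $\D$. Differential privacy allows $\Q$ to serve as a prior \citep{dziugaite2018data}, at a cost that does not vanish for constant $\beta$. Recent bounds for Gibbs and Langevin learners \citep{maurer2025gibbs,harel2025temperature,wang2026singular} are one-sided, and are expressed through the temperature or the prior mass of good predictors. The flatness bounds of \citet{lemirepaquin2026smoothness} keep a divergence from the prior. Unlike \citet{haddouche2025flat}, we need a bounded loss and a Gibbs posterior as the reference. In return, we determine the risk from both sides.

\paragraph{Comparison with the theory of cross-validation.}
Leave-one-out estimates are standard in Bayesian practice \citep{vehtari2017practical}. The guarantees that we know of are asymptotic for a fixed model \citep{watanabe2010asymptotic}, rely on convexity and a model for the features \citep{rad2020error}, or assume stability on all or most samples \citep{bousquet2002stability,kutin2002almost}. Stability cannot be usefully tested from one sample by black-box methods \citep{kim2023black}. The closest result in spirit is due to \citet{campi2023compression}, who locate a risk from both sides using the observed size of a compression set. Gibbs posteriors have no such structure in general. To our knowledge, Theorem~\ref{th:main} is the first distribution-free guarantee for Bayesian leave-one-out estimation whose accuracy is determined by the observed posterior alone.

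\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

We restrict the prior to the predictors whose population risk exceeds a level $r$. The restricted learner has risk at least $r$ on every sample, so we never need to know how $\Risk$ varies with $h$. We then test this learner on $K\le\sqrt m$ deleted points. A single choice of $K$ points would only give accuracy $K^{-1/2}$. Averaging the test statistic over all choices gives accuracy $K^{-1}$, as long as the deletions barely change the leave-one-out losses. The main step is to deduce this last property from the concentration of $\Q$ alone.

For one order of deletion, our statistic is progressive validation \citep{blum1999beating} in betting form \citep{waudby2024betting}. \citet{adenali2023optimal} also use the order of the sample to turn leave-one-out bounds into risk bounds. Slicing by population risk appears in shell bounds \citep{langford2004computable}, and the induction on two independent draws follows the cavity method \citep{talagrand2011mean}.

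Fix $m$, a sign $\varsigma\in\{-1,1\}$, a level $r\in[0,1]$ and $K\in\{1,\dots,m\}$. Let
\[
A=\{h:\ \varsigma(\Risk(h)-r)\ge0\}.
\]
This set does not depend on the sample. We may assume $\Pri(A)>0$, as otherwise $\Q(A)=0$. For $B\subseteq\{1,\dots,m\}$, let $\mu_B$ be the Gibbs posterior with prior $\Pri_A$ on the points $(z_i)_{i\notin B}$, with the same $\beta$. Define
\begin{equation}\label{eq:evar}
\Ec=\frac{(m-K)!}{m!}\sum_{i_1,\dots,i_K\text{ distinct}}\ \prod_{t=1}^K\Big(1+\frac\varsigma2\big(r-\mu_{\{i_1,\dots,i_t\}}[\ell_{i_t}]\big)\Big).
\end{equation}

\begin{lemma}\label{lem:evar}
With probability at least $1-\delta$, we have $\log\Ec\le\Lambda:=4\log(2m/\delta)$ for all $m$, both signs $\varsigma$, all $r\in\{0,\frac1m,\dots,1\}$ and all $K\le m$.
\end{lemma}

\begin{proof}
Fix a tuple of distinct indices. All factors of the product are positive, and only the first one depends on $z_{i_1}$. Its expectation over $z_{i_1}$ is $1+\frac\varsigma2(r-\Risk(\mu_{\{i_1\}}))$, which is at most $1$ because $\mu_{\{i_1\}}$ lives on $A$. Integrating $z_{i_2},z_{i_3},\dots$ in turn gives $\E[\Ec]\le1$. For each $m$ there are $2m(m+1)$ triples $(\varsigma,r,K)$. Apply Markov's inequality to each with failure probability $\delta/(2m^2(m+1)^2)$, and take a union bound.
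\end{proof}

The next lemma is deterministic.

\begin{lemma}\label{lem:key}
Fix a sample and let $p=\Q(A)>0$. If $3K^2\le m$ and $48e^{5\beta}\hat sK\le1$, then
\[
\log\Ec\ge K\log\Big(1+\frac\varsigma2(r-\Loo)\Big)-16\log\frac1p-18 .
\]
\end{lemma}

\begin{proof}
Let $b=e^\beta$ and $\sigma=1/(16b^2K)$, so that $\sigma\ge3b^3\hat s$. Define
\[
w_i=1+\frac\varsigma2(r-L_i)\in\Big[\frac12,\frac32\Big],\qquad
\bar w=\frac1m\sum_iw_i=1+\frac\varsigma2(r-\Loo),\qquad
a_i=\frac{w_i}{m\bar w}\le\frac3m .
\]
Draw indices $I_1,\dots,I_K$ independently from the probability vector $a$. In this proof, $\E$ refers to these indices only. For $0\le t\le K$, let
\[
Z_t=\Q\Big[\one_A\prod_{j\le t}e_{I_j}\Big],\qquad
d\mu_t=\frac{\one_A\prod_{j\le t}e_{I_j}}{Z_t}\,d\Q,\qquad
\pi_t=\E[\mu_t\otimes\mu_t].
\]
When the indices are distinct, $\mu_t=\mu_{\{I_1,\dots,I_t\}}$. We will follow the two finite quantities
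\[
D_t=-\E\log Z_t,\qquad H_t=\KL(\pi_t,\Q\otimes\Q)+2 .
\]

\emph{Step 1: four concentrated functions.}
Let $u_i=e_i-1$ and $g_i=e_i\cdot(\ell_i-L_i)$. Since $e_i\in[1/b,b]$, both are bounded by $b$ in absolute value. Both have mean zero under $\Q$. Both are functions of $\ell_i$ with derivative bounded by $(1+\beta)b\le b^2$. Consider
\begin{align*}
\Phi_1(h)&=\sum_ia_iu_i(h),&\Phi_2(h,h')&=\sum_ia_iu_i(h)u_i(h'),\\
\Phi_3(h)&=\frac1m\sum_ig_i(h),&\Phi_4(h,h')&=\sum_ia_ig_i(h)g_i(h').
\end{align*}
For fixed $h'$, each $\Phi_k/(3b^3)$ is an element of $\Fc$ with mean zero under $\Q$, and so is its negative. Definition~\ref{def:scale} gives $(\Q\otimes\Q)[e^{|\Phi_k|/\sigma}]\le4$. By change of measure,
\begin{equation}\label{eq:phi}
\pi_t\big[|\Phi_k|\big]\le\sigma H_t,\qquad k=1,\dots,4 .
\end{equation}

\emph{Step 2: $D_t$ controls $H_t$.}
Let
\[
N(h,h')=\sum_ia_ie_i(h)e_i(h')=1+\Phi_1(h)+\Phi_1(h')+\Phi_2(h,h').
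\]
Consider two laws for $(I_1,\dots,I_t,h,h')$, with the following densities with respect to $a^{\otimes t}\otimes\Q\otimes\Q$:
\[
\frac{\one_A(h)\one_A(h')\prod_{j\le t}e_{I_j}(h)e_{I_j}(h')}{Z_t^2}
\qquad\text{and}\qquad
\frac{\prod_{j\le t}e_{I_j}(h)e_{I_j}(h')}{N(h,h')^t}.
\]
The marginal of $(h,h')$ is $\pi_t$ under the first law and $\Q\otimes\Q$ under the second. The divergence of the first law from the second equals $2D_t+t\,\pi_t[\log N]$. By data processing, $\log N\le N-1$, the symmetry of $\pi_t$ and \eqref{eq:phi},
\[
H_t\le2+2D_t+3t\sigma H_t .
\]
Since $3K\sigma\le1/2$, we obtain
\begin{equation}\label{eq:HD}
H_t\le4(D_t+1).
\end{equation}

\emph{Step 3: $H_t$ controls the growth of $D_t$.}
We use the elementary inequality
\begin{equation}\label{eq:log}
\log y\ge1-\frac1y=(y-1)-\frac{(y-1)^2}{y},\qquad y>0 .
\end{equation}
As $Z_{t+1}/Z_t=\mu_t[e_{I_{t+1}}]\ge1/b$, it gives
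\begin{align*}
D_{t+1}-D_t=-\E\sum_ia_i\log\mu_t[e_i]
&\le\E\sum_ia_i\big(-\mu_t[u_i]+b\,\mu_t[u_i]^2\big)\\
&=-\pi_t[\Phi_1]+b\,\pi_t[\Phi_2]\ \le\ 8b\sigma(D_t+1),
\end{align*}
by \eqref{eq:phi} and \eqref{eq:HD}. We have $8b\sigma K\le1/2$ and $D_0=\log(1/p)$. Hence $D_t+1\le2(D_0+1)$ for all $t\le K$, and
\begin{equation}\label{eq:H}
H_t\le H:=8\Big(1+\log\frac1p\Big).
\end{equation}
Each $\mu_t$ may be at divergence of order $t$ from $\Q$. Inequality \eqref{eq:H} says that two draws from it, averaged over the deletions, still look like two draws from $\Q$.

\emph{Step 4: the held-out losses barely move.}
For $i=I_t$ we have $\mu_t[\ell_i]-L_i=\mu_{t-1}[g_i]/\mu_{t-1}[e_i]$. Therefore
\[
1+\frac\varsigma2\big(r-\mu_t[\ell_{I_t}]\big)=w_{I_t}(1+Y_t),
\qquad
Y_t=-\frac{\varsigma\,\mu_{t-1}[g_{I_t}]}{2w_{I_t}\,\mu_{t-1}[e_{I_t}]},
\]
and $1+Y_t\ge1/3$. Since $2w_i\ge1$ and $\mu_{t-1}[e_i]\ge1/b$,
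\begin{equation}\label{eq:Y2}
\sum_{t=1}^K\E Y_t^2\le b^2\sum_{t=1}^K\pi_{t-1}[\Phi_4]\le b^2\sigma KH=\frac H{16}.
\end{equation}
Let $\bar Y_t=\E[Y_t\mid I_1,\dots,I_{t-1}]$, and write $\mu=\mu_{t-1}$. We use the identities
\[
\frac{\mu[g_i]}{\mu[e_i]}=\mu[g_i]-\frac{\mu[g_i]\,\mu[u_i]}{\mu[e_i]},\qquad
\frac{a_i}{2w_i}=\frac1{2m\bar w}\le\min\Big(a_i,\frac1m\Big).
\]
They give
\[
|\bar Y_t|\le\big|\mu[\Phi_3]\big|+b\sum_ia_i\big|\mu[g_i]\,\mu[u_i]\big|
\le\mu\big[|\Phi_3|\big]+\frac b2(\mu\otimes\mu)[\Phi_2+\Phi_4].
\]
So $\sum_t\E|\bar Y_t|\le2b\sigma KH\le H/8$. By \eqref{eq:Y2}, the martingale $\sum_t(Y_t-\bar Y_t)$ has second moment at most $H/16$. By \eqref{eq:log}, $\log(1+Y_t)\ge Y_t-3Y_t^2$. As $H\ge8$, these facts yield
\[
\E\Big(-\sum_{t=1}^K\log(1+Y_t)\Big)_+\le\frac H8+\frac{\sqrt H}4+\frac{3H}{16}\le\frac H2 .
\]

\emph{Step 5: conclusion.}
By Markov's inequality, $\prod_t(1+Y_t)\ge e^{-2H}$ with probability at least $3/4$. Two indices coincide with probability at most $\binom K2\cdot\frac3m\le\frac12$. Finally, $(m-K)!/m!\ge m^{-K}$ and $w_i/m=\bar wa_i$, so
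\[
\Ec\ge\bar w^K\,\E\Big[\one\{I_1,\dots,I_K\text{ distinct}\}\prod_{t=1}^K(1+Y_t)\Big]\ge\frac14\,\bar w^Ke^{-2H}.
\]
Taking logarithms proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Work on the event of Lemma~\ref{lem:evar}. It covers all $K$, so we may choose
\[
K=\Big\lfloor\min\Big(\sqrt{m/3},\ \frac1{48e^{5\beta}\hat s}\Big)\Big\rfloor .
\]
If $K=0$, the claimed bound exceeds $1$ for $C$ large enough. Otherwise, $1/K\le C(e^{5\beta}\hat s+m^{-1/2})$.

Let $1/m\le x\le1-\Loo$, and let $r$ be the largest point of the grid with $r\le\Loo+x$. Apply both lemmas with $\varsigma=1$, and use $\log(1+y/2)\ge y/3$ on $[0,1]$. Since $r-\Loo\ge x-1/m$, we get
\[
\Q\big(\Risk-\Loo\ge x\big)\le\Q(\Risk\ge r)\le\exp\Big(\frac{\Lambda+19-Kx/3}{16}\Big).
\]
The resulting tail bound is trivial for the other values of $x>0$. Taking $\varsigma=-1$ gives the same bound for $\Loo-\Risk$. Hence the function
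\[
T=\frac1{16}\Big(\frac K3|\Risk-\Loo|-\Lambda-19\Big)_+
\]
satisfies $\Q(T>y)\le2e^{-y}$ for $y>0$, and so $\Q[e^{T/2}]\le3$. By change of measure, $\rho[T]\le2\KL(\rho,\Q)+2\log3$. This gives
\[
\rho\big[|\Risk-\Loo|\big]\le\frac3K\big(32\,\KL(\rho,\Q)+\Lambda+55\big).\qedhere
\]
\end{proof}

\section{Fast rates at low temperature for log-Sobolev posteriors}

Theorem~\ref{th:main} deteriorates when $\gamma$ is much larger than $m$. In that regime we use the stronger log-Sobolev inequality, together with the gradient-Lipschitz condition of \citet[Section 3.2]{haddouche2025flat}. Again, both are required on the observed sample only.

\begin{theorem}\label{th:low}
Let $\Hc=\R^d$. For any $\D$, any loss with values in $[0,1]$, any data-free prior, any $\gamma=\beta m>0$ and any $\delta\in(0,1]$, the following holds with probability at least $1-\delta$, for all $m$ and all $G>0$. If $\nabla\ell_1,\dots,\nabla\ell_m$ are $G$-Lipschitz and $\Q$ satisfies a log-Sobolev inequality, then for all $\rho$,
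\[
\Risk(\rho)\le2\Emp(\Q)+C\,c_{LS}(\Q)\,G\,\big(1+\KL(\rho,\Q)\big)+C\big(1+\gamma\,c_{LS}(\Q)\,G\big)\frac{\log(2m/\delta)}m .
\]
In particular, for $\gamma\ge m$,
\[
\Risk(\Q)\le2\Emp(\Q)+C\big(1+\gamma\,c_{LS}(\Q)\,G\big)\frac{\log(2m/\delta)}m .
\]
\end{theorem}

The proof is in Appendix~\ref{app:low}. The quantity $\gamma c_{LS}(\Q)G$ is a condition number, and it takes the place of $\KL(\Q,\Pri)$ in \eqref{eq:source}. For instance, let $d\Pri\propto e^{-\gamma\Omega}dh$ for a regulariser $\Omega$, and suppose that $\Emp+\Omega$ turns out to be $\alpha$-strongly convex. Then $c_{LS}(\Q)\le2/(\gamma\alpha)$ by the Bakry--\'Emery criterion \citep{bakry2014analysis}. The condition number is at most $2G/\alpha$ at every temperature, even if the individual losses are not convex.

\section{On the limits of any certificate}

Could a better estimator dispense with concentration, or with the restriction on the temperature? The next theorem shows that it could not. An \emph{estimator} is any measurable function $\hat T$ of the sample. It may use the prior, the loss and $\beta$.

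\begin{theorem}\label{th:lower}
There are absolute constants $c,\varepsilon_0,m_0>0$ such that the following holds for $m\ge m_0$.

\noindent(i) Let $\beta=1$ and $2/\sqrt m\le\varepsilon\le\varepsilon_0$. There are a prior and a loss such that, for every estimator $\hat T$, some $\D$ satisfies
\[
\mathbb P\Big(\hat s\le8\varepsilon\ \text{ and }\ |\hat T-\Risk(\Q)|\ge\varepsilon/4\Big)\ge c .
\]
(ii) Let $\beta=2\log m$. There are a prior and a loss such that, for every estimator $\hat T$, some $\D$ satisfies
\[
\mathbb P\Big(\hat s\le1/m\ \text{ and }\ |\hat T-\Risk(\Q)|\ge1/10\Big)\ge c .
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, superposes two random energy models \citep{derrida1981random}. The term $m^{-1/2}$ is needed even when $\Hc$ has one element, since the task is then to estimate a mean. Together with (i), this shows that $\hat s+m^{-1/2}$ is the optimal accuracy at $\beta=1$, and that leave-one-out attains it up to a logarithm. Part (ii) shows that $e^{5\beta}$ cannot be replaced by $e^{o(\beta)}$.

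\paragraph{Flatness alone certifies nothing.}
In (i), the posterior has mass $1-\eta$, with $\eta\le e^{-1/(2\varepsilon)}$, on an interval where it is uniform and every loss is constant. This basin is perfectly flat and satisfies a Poincar\'e inequality. Its risk is nevertheless uncertain by an amount of order $\varepsilon$, because it narrowly won a competition among many basins. So the term $1/\log(1/\eta)$ in Proposition~\ref{prop:scale} reflects a real obstruction.

\section{Conclusion}

For Gibbs posteriors, a functional inequality on the observed sample can replace the divergence from the prior. It identifies the population risk at an optimal accuracy, up to a logarithm, and it makes flatness both necessary and sufficient for generalisation. Two limitations remain. Our proofs need a bounded loss. Also, although $\hat s$ is determined by the sample, bounding it for a deep network may be computationally hard. We leave open whether a comparable certificate holds for the output of a sampler that has mixed only within one basin.

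\begin{thebibliography}{99}\small

\bibitem[Aden-Ali et~al.(2023)]{adenali2023optimal}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. In \emph{FOCS}, 2023.

\bibitem[Aida and Stroock(1994)]{aida1994moment}
S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Mathematical Research Letters}, 1994.

\bibitem[Aminian et~al.(2021)]{aminian2021exact}
G.~Aminian, Y.~Bu, L.~Toni, M.~Rodrigues, and G.~Wornell. An exact characterization of the generalization error for the Gibbs algorithm. In \emph{NeurIPS}, 2021.

\bibitem[Bakry et~al.(2014)]{bakry2014analysis}
D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Blum et~al.(1999)]{blum1999beating}
A.~Blum, A.~Kalai, and J.~Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. In \emph{COLT}, 1999.

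\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002stability}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.

\bibitem[Campi and Garatti(2023)]{campi2023compression}
M.~Campi and S.~Garatti. Compression, generalization and learning. \emph{JMLR}, 2023.

\bibitem[Catoni(2007)]{catoni2007pac}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. Institute of Mathematical Statistics, 2007.

\bibitem[Derrida(1981)]{derrida1981random}
B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Physical Review B}, 1981.

\bibitem[Dziugaite and Roy(2018)]{dziugaite2018data}
G.~K. Dziugaite and D.~Roy. Data-dependent PAC-Bayes priors via differential privacy. In \emph{NeurIPS}, 2018.

\bibitem[Gelfand et~al.(1992)]{gelfand1992model}
A.~Gelfand, D.~Dey, and H.~Chang. Model determination using predictive distributions with implementation via sampling-based methods. In \emph{Bayesian Statistics 4}, 1992.

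\bibitem[Gozlan(2009)]{gozlan2009characterization}
N.~Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. \emph{Annals of Probability}, 2009.

\bibitem[Haddouche et~al.(2025)]{haddouche2025flat}
M.~Haddouche, P.~Viallard, U.~\c{S}im\c{s}ekli, and B.~Guedj. A PAC-Bayesian link between generalisation and flat minima. In \emph{ALT}, 2025. arXiv:2402.08508.

\bibitem[Harel et~al.(2025)]{harel2025temperature}
I.~Harel, Y.~Wolanowsky, G.~Vardi, N.~Srebro, and D.~Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. Preprint, 2025.

\bibitem[Kim and Barber(2023)]{kim2023black}
B.~Kim and R.~F. Barber. Black-box tests for algorithmic stability. \emph{Information and Inference}, 2023.

\bibitem[Kutin and Niyogi(2002)]{kutin2002almost}
S.~Kutin and P.~Niyogi. Almost-everywhere algorithmic stability and generalization error. In \emph{UAI}, 2002.

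\bibitem[Langford and McAllester(2004)]{langford2004computable}
J.~Langford and D.~McAllester. Computable shell decomposition bounds. \emph{JMLR}, 2004.

\bibitem[Lemire~Paquin et~al.(2026)]{lemirepaquin2026smoothness}
A.~Lemire~Paquin, B.~Chaib-Draa, and P.~Gigu\`ere. Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105, 2026.

\bibitem[Maurer(2025)]{maurer2025gibbs}
A.~Maurer. Generalization of the Gibbs algorithm with high probability at low temperatures. Preprint, 2025.

\bibitem[Otto and Villani(2000)]{otto2000generalization}
F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{Journal of Functional Analysis}, 2000.

\bibitem[Raginsky et~al.(2017)]{raginsky2017nonconvex}
M.~Raginsky, A.~Rakhlin, and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. In \emph{COLT}, 2017.

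\bibitem[Rahnama~Rad et~al.(2020)]{rad2020error}
K.~Rahnama~Rad, W.~Zhou, and A.~Maleki. Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. In \emph{AISTATS}, 2020.

\bibitem[Talagrand(2011)]{talagrand2011mean}
M.~Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.

\bibitem[Vehtari et~al.(2017)]{vehtari2017practical}
A.~Vehtari, A.~Gelman, and J.~Gabry. Practical Bayesian model evaluation using leave-one-out cross-validation and WAIC. \emph{Statistics and Computing}, 2017.

\bibitem[Wang and Yang(2026)]{wang2026singular}
C.~Wang and Y.~Yang. PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219, 2026.

\bibitem[Watanabe(2010)]{watanabe2010asymptotic}
S.~Watanabe. Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. \emph{JMLR}, 2010.

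\bibitem[Waudby-Smith and Ramdas(2024)]{waudby2024betting}
I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B}, 2024.

\end{thebibliography}

\appendix

\section{Supplementary details}

\subsection{From the Poincar\'e inequality to the concentration scale}\label{app:scale}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
(i) Let $F\in\Fc$. For $h\in U$ and a unit vector $v$,
\[
|\langle\nabla F(h),v\rangle|\le\frac1m\sum_i|\langle\nabla\ell_i(h),v\rangle|\le\hat\lambda(U)^{1/2}.
\]
Let $\theta^2=c_P(\rho)\hat\lambda(U)$ and $M(t)=\rho[e^{t(F-\rho[F])}]$. The Poincar\'e inequality for $e^{tF/2}$ gives
\[
M(t)-M(t/2)^2\le\tfrac14t^2\theta^2M(t).
\]
When $t\theta\le1$, it follows that $\log M(t)\le2\log M(t/2)+t^2\theta^2/3$. We iterate, using $2^k\log M(t/2^k)\to0$, and obtain $\log M(t)\le2t^2\theta^2/3<\log2$.

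(ii) The case $\eta=0$ is immediate. Otherwise, let $s=2s(\rho_U)+4/\log(1/\eta)$, so that $e^{1/s}\le\eta^{-1/4}$. By Jensen's inequality, $\rho_U[e^{(F-\rho_U[F])/s}]\le\sqrt2$. Moreover $|F-\rho_U[F]|\le1$ everywhere, and $|\rho[F]-\rho_U[F]|\le\eta$. Hence
\[
\rho\big[e^{(F-\rho[F])/s}\big]\le\eta^{-\eta/4}\big((1-\eta)\sqrt2+\eta^{3/4}\big)\le e^{1/(4e)}\big(\sqrt2+\tfrac14\big)<2,
\]
where we used $\eta^{3/4}\le(3\eta+1)/4$.
\end{proof}

\subsection{Details for Example~\ref{ex:net}}\label{app:net}

Let $\partial$ denote the derivative along a unit direction $(\xi_1,\dots,\xi_n)$, and set $q_i=\sum_j\langle\xi_j,x_i\rangle^2$. Then $\sum_iq_i\le\|X\|_{op}^2$. By Cauchy--Schwarz, $(\partial f(h,x_i))^2\le q_i$, and also $|\partial^2f(h,x_i)|\le q_i$. It follows that
\[
\hat\lambda(\R^d)\le\frac{\|X\|_{op}^2}m,\qquad\sum_i|\partial^2\ell_i|\le2\|X\|_{op}^2\le\frac1{2\tau^2}.
\]
The negative log-density of $\Q$ is therefore $1/(2\tau^2)$-strongly convex, which gives $c_P(\Q)\le2\tau^2$ \citep{bakry2014analysis}. By Proposition~\ref{prop:scale}, $\hat s^2\le2\tau^2\|X\|_{op}^2/m\le1/m$.

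\section{Proofs}

\subsection{Proof of Corollary~\ref{cor:flat}}\label{app:cor}

For $t\in[0,\beta]$, let $d\Q^{i,t}\propto e^{t\ell_i}d\Q$. Differentiating in $t$ gives
\[
L_i-\Q[\ell_i]=\int_0^\beta\Var_{\Q^{i,t}}(\ell_i)\,dt .
\]
The density of $\Q^{i,t}$ with respect to $\Q$ lies in $[e^{-t},e^t]$. Since $\Var_\rho(f)=\min_x\rho[(f-x)^2]$, the integrand lies between $e^{-t}\Var_\Q(\ell_i)$ and $e^t\Var_\Q(\ell_i)$. Thus
\[
(1-e^{-\beta})\,\Vh\le\Loo-\Emp(\Q)\le(e^\beta-1)\,\Vh .
\]
Theorem~\ref{th:main} with $\rho=\Q$ now gives \eqref{eq:twosided}. For \eqref{eq:flat}, note that
\[
\Var_\Q(\ell_i)\le\Q\big[(\ell_i-\Q_U[\ell_i])^2\big]\le c_P(\Q_U)\,\Q_U\big[\|\nabla\ell_i\|^2\big]+\eta .
\]
We bound $\hat s$ by Proposition~\ref{prop:scale}, and absorb $(e^\beta-1)\eta$ using $\eta\le1/\log(1/\eta)$.\qed

\subsection{Proof of Theorem~\ref{th:low}}\label{app:low}

Work on the event of Lemma~\ref{lem:evar}, and let $\kappa=c_{LS}(\Q)G$. The log-Sobolev inequality implies the transport inequality $W_2^2(\mu,\Q)\le c_{LS}(\Q)\KL(\mu,\Q)$ for all $\mu$, where $W_2$ is the $2$-Wasserstein distance \citep{otto2000generalization,gozlan2009characterization}.

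Since $\ell_i\ge0$ has a $G$-Lipschitz gradient, $\|\nabla\ell_i\|^2\le2G\ell_i$. So $\sqrt{\ell_i}$ is $\sqrt{G/2}$-Lipschitz, and $\ell_i(h)\le\frac98\ell_i(h')+\frac92G\|h-h'\|^2$ for all $h,h'$. Integrating over an optimal coupling,
\begin{equation}\label{eq:transport}
\mu[\ell_i]\le\frac98\Q[\ell_i]+\frac92\kappa\,\KL(\mu,\Q).
\end{equation}

Let $K=\lfloor\min(m,1/(288\beta\kappa))\rfloor$. If $K=0$ the theorem is trivial. Otherwise, $1/K\le C(1+\gamma\kappa)/m$. Take $\varsigma=1$ and a grid point $r$ with $p=\Q(\Risk\ge r)>0$. For $1\le|B|\le K$, let $x_B=|B|^{-1}\sum_{i\in B}\mu_B[\ell_i]$. The density of $\mu_B$ with respect to $\Q$ is at most $p^{-1}\exp(\beta\sum_{i\in B}\ell_i)$, so
\[
\KL(\mu_B,\Q)\le\beta Kx_B+\log\frac1p .
\]
Average \eqref{eq:transport} over $i\in B$, and use $\frac92\kappa\beta K\le\frac1{64}$. After rearranging,
\[
x_B\le\frac87\cdot\frac1{|B|}\sum_{i\in B}\Q[\ell_i]+5\kappa\log\frac1p .
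\]
Let $(I_1,\dots,I_K)$ be uniform over tuples of distinct indices. By exchangeability,
\[
\E\,\mu_{\{I_1,\dots,I_t\}}[\ell_{I_t}]=\E\,x_{\{I_1,\dots,I_t\}}\le\frac87\Emp(\Q)+5\kappa\log\frac1p .
\]
For $r,y\in[0,1]$, we have
\[
\log\Big(1+\frac{r-y}2\Big)\ge\log\Big(1+\frac r2\Big)+\log\Big(1-\frac y2\Big)\ge r\log\frac32-y\log2 .
\]
Jensen's inequality in \eqref{eq:evar} therefore gives
\[
\Lambda\ge\log\Ec\ge K\Big(r\log\frac32-\Big(\frac87\Emp(\Q)+5\kappa\log\frac1p\Big)\log2\Big).
\]
Hence $r\le2\Emp(\Q)+9\kappa\log(1/p)+3\Lambda/K$. After rounding to the grid, this shows that
\[
T=\frac1{9\kappa}\Big(\Risk-2\Emp(\Q)-\frac{3\Lambda}K-\frac1m\Big)_+
\]
satisfies $\Q(T>y)\le e^{-y}$. Thus $\Q[e^{T/2}]\le2$ and $\rho[T]\le2\KL(\rho,\Q)+2\log2$, which is the first claim. For the second, take $\rho=\Q$ and note that $\kappa\le\gamma\kappa/m$ when $\gamma\ge m$.\qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

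Let $\Pri$ be uniform on $N$ well-separated unit intervals $U_1,\dots,U_N$ of $\R$. Let $\mathcal Z=\{0,1\}^N$ and $\ell(h,z)=z^{(k)}$ for $h\in U_k$, extended smoothly between the intervals. Under $\D$, the coordinates of $z$ are independent Bernoulli variables with means $r_1,\dots,r_N$. Let $n_k=\sum_iz_i^{(k)}$ be the \emph{count} of $U_k$. Then $\Q(U_k)\propto e^{-\beta n_k}$, and $\Risk=r_k$ on $U_k$.

We draw the $r_k$ independently, equal to $r'$ with probability $\alpha$ and to $r''$ otherwise. It suffices to prove the claims on average over this draw. The counts are then i.i.d.\ with law $q=\alpha q'+(1-\alpha)q''$, where $q'$ and $q''$ are the two binomial laws. Given the whole sample, the odds of $r_k=r'$ are $\alpha q'(n_k)/((1-\alpha)q''(n_k))$.

\paragraph{Part (i).}
Let $r'=\frac12+\varepsilon$, $r''=\frac12+2\varepsilon$, $n=\lfloor m/2\rfloor$ and $J=\lceil1/\varepsilon\rceil$. Note that $J\le2/\varepsilon\le\varepsilon m/2$. Choose $\alpha$ so that the odds are even at count $n$.

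The ratio of the binomial probabilities at $j+1$ and $j$ is $\frac{m-j}{j+1}\cdot\frac r{1-r}$. For both values of $r$, this ratio is at least $1+\varepsilon$ when $j<n$, and at most $e^{C_0\varepsilon}$ when $j\ge n-J$, with $C_0$ absolute. The mixture $q$ inherits both bounds. With $\nu=q(n)/\varepsilon$, summing them gives
\[
q([n-J,n])\ge c\nu,\qquad q([0,n+J])\le C\nu .
\]
Hoeffding's inequality also gives $q([0,n+J])\le e^{-\varepsilon^2m/2}\le1/2$.

Take $N=\lceil1/\nu\rceil$. Consider the event that one count $n_{k^*}$ lies in $[n-J,n]$ and all others exceed $n+J$. Its probability is
\[
N\,q([n-J,n])\,\big(1-q([0,n+J])\big)^{N-1}\ge c .
\]
Conditionally on this event, the mass $\eta=\Q(U_{k^*}^c)$ has expectation at most
\[
2(N-1)\sum_{j>J}q(n+j)e^{-j}\le2\varepsilon\sum_{j>J}e^{-(1-C_0\varepsilon)j}\le\tfrac12e^{-1/(2\varepsilon)},
\]
provided $\varepsilon_0$ is small. So, with probability at least $c/2$, the event holds and $\eta\le e^{-1/(2\varepsilon)}$. Both conditions depend on the sample only. The losses are constant on $U_{k^*}$, so Proposition~\ref{prop:scale}(ii) gives $\hat s\le8\varepsilon$.

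Given such a sample, the odds of $r_{k^*}=r'$ lie in $[e^{-2C_0},e^{2C_0}]$. Any estimator is therefore at distance at least $\varepsilon/2$ from $r_{k^*}$ with conditional probability at least $1/(1+e^{2C_0})$. Since $|\Risk(\Q)-r_{k^*}|\le\eta\varepsilon\le\varepsilon/4$, the claim follows.

\paragraph{Part (ii).}
Let $r'=1/4$ and $r''=1/2$. Choose $\alpha$ so that the odds are even at count $0$, and take $N=\lceil1/q(0)\rceil$. We have $q(0)\le1/2$ and $q(j)\le m^jq(0)$. With probability at least $e^{-2}$, exactly one count $n_{k^*}$ vanishes. Conditionally on this,
\[
\E\sum_{k\ne k^*}e^{-(\beta-1)n_k}\le2\sum_{j\ge1}\Big(\frac em\Big)^j\le\frac{12}m .
\]
So this sum is at most $24/m$ with conditional probability at least $1/2$.

In that case, write $n(h)=n_k$ for $h\in U_k$. Then $\Q[e^{n}]\le1+24/m$ and $\eta=\Q(U_{k^*}^c)\le24/m$. Any $F\in\Fc$ differs from its value on $U_{k^*}$ by at most $n(h)/m$. For large $m$, we get
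\[
\Q\big[e^{m(F-\Q[F])}\big]\le\Q[e^n]\,e^{\Q[n]}\le\Q[e^n]^2\le2,
\]
so $\hat s\le1/m$. Given the sample, $r_{k^*}$ is uniform on $\{1/4,1/2\}$. With conditional probability at least $1/2$, any estimator thus misses $\Risk(\Q)$ by at least $1/8-\eta\ge1/10$.\qed

\end{document}
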